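# A Square-Root Trade-off Between the Two Regrets in Bimatrix Games

Claude

*Autonomous unpublished manuscript*

A One-Saddle Algorithm and, under ETH for PPAD, a Lower Bound Matching It up to Logarithms

**Abstract**

In a bimatrix game with payoffs in $[0,1]$, a best response to an arbitrary column leaves the row player with regret $0$ and the column player with regret at most $1$. We prove that this trivial guarantee is optimal under the Exponential Time Hypothesis (ETH) for PPAD: no deterministic polynomial-time algorithm keeps the first regret at zero and replaces the second by a constant below one.

We also determine the price of an improvement, up to a polylogarithmic factor. One saddle computation gives column regret at most $1-\delta$ with row regret $O(\delta^2)$. Under the same hypothesis, for every fixed $\delta\in(0,1)$, this column regret is unattainable in deterministic polynomial time with row regret

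$$c_0\,\delta^2/\log^5(2/\delta),$$

where $c_0>0$ is absolute. The reduction starts directly from End-of-Line and uses no PCP theorem.

One consequence concerns projection methods. A game at entrywise distance $\eta$ from the positive-affine images of zero-sum games has an efficiently computable $2\eta$-approximate equilibrium. Under the hypothesis, the coefficient $2$ is optimal.

# 1 Introduction

An additive approximation guarantee compares two players on one payoff scale, although their utilities can be rescaled separately without changing the equilibria. To compare guarantees across scales, one must bound the two regrets separately. This paper studies which pairs of bounds are attainable in polynomial time.

For a game with payoffs in $[0,1]$, a *$(\gamma,\varepsilon)$-profile* has row regret at most $\gamma$ and column regret at most $\varepsilon$. Define

$$\delta^*(\gamma)=\sup\{\delta\in[0,1]:\ (\gamma,1-\delta)\text{-profiles are computable in deterministic polynomial time}\}.$$

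Under ETH for PPAD, we prove that $\delta^*(0)=0$ and that, for an absolute constant $C_0$,

$$\frac{\sqrt\gamma}{3}\ \le\ \delta^*(\gamma)\ \le\ C_0\sqrt\gamma\,\log^{5/2}(2/\gamma)\qquad(0<\gamma\le1).\tag{1}$$

The left inequality is unconditional.

**Why this trade-off?** Rubinstein proved conditional hardness when both regrets are below a very small constant [9]. Polynomial-time algorithms bring both below $0.31$ [6]. Equation (1) locates the boundary of tractability at one end of the regret plane. In that region, two players already suffice for optimal inapproximability.

**Contributions and scope.** The main result is the reduction in Theorem 7.1. The hardness assumption enters only in Section 8.

| Result | Nature | Assumption | Output |
|---|---|---|---|
| Theorem 4.1 | unconditional | rational $s\in(0,1]$ | $(s^2,\,2/(2+s))$-profile |
| Theorem 7.1 | unconditional | fixed $\delta\in(0,1)$ | subexponential reduction from End-of-Line |
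| Corollary 8.2 | conditional | ETH for PPAD | the bounds (1) |
| Corollary 8.3 | conditional | ETH for PPAD | optimal projection coefficient $2$ |

**Method.** Both players submit short fragments of encoded End-of-Line states. A scoring rule pays the row player to report which states the column player uses frequently. It also pays her to exhibit a violated constraint in any invalid one, which removes the need for probabilistically checkable proofs.

A map without approximate fixed points turns an accurate report into a sequence of targets. The current column strategy loses a constant fraction of its mass at each target, while a suitable deviation meets them all. Scoring every branch of this process, and rounding with independent seeds, keeps errors from compounding.

**Research origin.** Gondauri [1] stresses that approximation constants depend on normalization. He transfers his guarantee to nearby games at a loss of $2\eta$ and asks whether the coefficient can be reduced for common-kernel games. Asking the same question for a class closed under separate rescaling of the players leads to $\delta^*$.

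Sections 2 and 3 give context and definitions, and Section 4 gives the algorithm. Sections 5–7 construct the reduction. Section 8 derives the conditional consequences, and Section 9 records what remains open.

# 2 Related literature and the research gap

## 2.1 Approximation algorithms

Lipton, Markakis, and Mehta obtain every constant error in quasi-polynomial time [2]. Polynomial-time guarantees include $0.364$ [3], about $0.3393$ [4], $1/3$ [5], and the recent $0.30954$ of Li and Li [6], the last three up to arbitrarily small additive terms. Soleymani, Jaillet, and Farina go below $1/3$ for symmetric games [7].

Our algorithm is elementary and belongs to this line. It balances two branches of one saddle problem, as in [1, 3], and uses the dual of a program with one strategy fixed, as in [6].

## 2.2 Hardness and amplification

Babichenko, Papadimitriou, and Rubinstein introduced ETH for PPAD and the PCP-for-PPAD conjecture [8]. Rubinstein proved quasi-polynomial hardness at a small constant error from the first alone [9]. Golowich treats vanishing errors under both [10]. A recent preprint reports a proof of the second [11], which we do not use.

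The closest work is that of Deng, Li, Wang, and Zhang [12]. They amplify Rubinstein's hardness to every error below one by filtering mass geometrically over several rounds. Our proof shares that outline. Their filter is computed from the samples of many players, and the number of players grows as the error approaches one. Here a single opponent must compute the filter through her own incentives.

## 2.3 Borrowed tools and the novelty boundary

Lemma 5.1 adapts Rubinstein's local End-of-Line problem [9] using reversible computation [13]. Lemma 5.2 follows the path constructions of Lin and Sternfeld [14] and of Hirsch, Papadimitriou, and Vavasis [15]. Lemma 5.4 is a weighted, vector-valued version of the Raz–Safra plane test [16]. We prove all three in the forms needed.

We also use Althöfer's subset gadget [17], Brier's scoring rule [18], and randomly shifted rounding as in [19]. Letting a maximizer supply a certificate resembles the distributed PCP framework [20].

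**Novelty statement.** To our knowledge, hardness of $(0,\varepsilon)$-profiles in bimatrix games was previously known only for small $\varepsilon$. The extension to all $\varepsilon<1$, the optimality of the exponent in (1), and the optimal projection coefficient are new.

# 3 Definitions and computational framework

Games are explicit rational matrices $G=(R,C)$, with entries in $[0,1]$ unless stated otherwise. The regrets are

$$r_R(x,y)=\max_i e_i^{\mathsf T}Ry-x^{\mathsf T}Ry,\qquad r_C(x,y)=\max_j x^{\mathsf T}Ce_j-x^{\mathsf T}Cy.$$

An $\varepsilon$-approximate Nash equilibrium ($\varepsilon$-ANE) is an $(\varepsilon,\varepsilon)$-profile. The norm $\|\cdot\|$ is the entrywise maximum norm, and logarithms have base two. For a measure $y$ of total mass at most one, $\mathbb E_y$ denotes the integral without normalization.

An *End-of-Line* instance consists of fan-in-two circuits $\mathsf{Succ},\mathsf{Pred}:\{0,1\}^m\to\{0,1\}^m$ with $\mathsf{Pred}(0)=0\ne\mathsf{Succ}(0)$. A solution is a vertex $v$ with

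$$\mathsf{Pred}(\mathsf{Succ}(v))\ne v\qquad\text{or}\qquad \mathsf{Succ}(\mathsf{Pred}(v))\ne v\ne0.$$

We write $n$ for the description length of the instance.

# 4 A one-saddle algorithm for unequal regrets

**Theorem 4.1** (Square-root improvement). *Given a game and a rational $s\in(0,1]$, an $\big(s^2,\ 2/(2+s)\big)$-profile can be computed in polynomial time.*

*Proof.* Fix any pure column strategy $y$ and let $P=\{x:r_R(x,y)\le s^2\}$. By linear programming, compute the value and a saddle pair $(x^*,z^*)$ of

$$v=\min_{x\in P}\max_z x^{\mathsf T}Cz.$$

The profile $(x^*,y)$ has regrets at most $s^2$ and $v$.

Put $y'=(y+sz^*)/(1+s)$, and let $i,i'$ be best rows against $y,y'$. Optimality of $i'$ gives

$$(e_i-e_{i'})^{\mathsf T}Ry\le s(e_{i'}-e_i)^{\mathsf T}Rz^*\le s.$$

Hence $se_{i'}+(1-s)e_i\in P$, and so $v\le s\,e_{i'}^{\mathsf T}Cz^*+1-s$. It follows that $e_{i'}^{\mathsf T}Cy'\ge(v-1+s)/(1+s)$. Thus $(e_{i'},y')$ has row regret zero and column regret at most $(2-v)/(1+s)$. The two column bounds cross at $v=2/(2+s)$. □

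**Algorithm 1: Unequal-Regret Saddle Solver.** Solve the saddle problem above. Return $(x^*,y)$ if $v\le2/(2+s)$, and $(e_{i'},y')$ otherwise.

# 5 Local states, displacement, and plane fragments

## 5.1 A local form of End-of-Line

A *state* is an element of $\mathcal W=\mathbb Z_L\times\mathbb F_q^{n'}$, consisting of a clock and $n'$ cells.

**Lemma 5.1** (Local states). *From an instance of length $n$ and a prime $q$, one can efficiently construct $L,n'=O(n)$ with $L\ge5$, and descriptions of a permutation $S$ of $\mathcal W$, a set $\mathcal V$ of valid states, and a state $o\in\mathcal V$, with these properties.*

*(a) The map $S$ increments the clock and adds to one cell a function of at most two other cells. The cells and the function depend only on the clock.*

*(b) For each clock value, validity is a conjunction of $O(n)$ constraints, each on at most three cells.*

*(c) The state $S^{-1}o$ is invalid. Call $w\in\mathcal V$ an end if $Sw\notin\mathcal V$, or if $w\ne o$ and $S^{-1}w\notin\mathcal V$. Every end yields a solution.*

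*Proof.* Use vertex registers $\mathsf X,\mathsf Y$ and workspaces $\mathsf A,\mathsf B$, with one workspace cell per circuit gate. Consider two programs started at $(\mathsf X,\mathsf Y,\mathsf A,\mathsf B)=(v,0,0,0)$.

- The *forward* program evaluates $\mathsf{Succ}$ on $\mathsf X$ into $\mathsf A$, copies the output to $\mathsf Y$, and evaluates $\mathsf{Pred}$ on $\mathsf Y$ into $\mathsf B$.
- The *backward* program moves $\mathsf X$ to $\mathsf Y$, by one addition and one subtraction per cell. It then evaluates $\mathsf{Pred}$ on $\mathsf Y$ into $\mathsf B$, copies the output to $\mathsf X$, and evaluates $\mathsf{Succ}$ on $\mathsf X$ into $\mathsf A$.

Extend gates by zero on non-Boolean inputs. Every instruction has the form in (a) and is invertible. Let $S$ execute one instruction of the following cyclic program: the forward program, an idle instruction, and the inverse of the backward program.

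A state is valid if it occurs, at its clock value, in a run of either program from a Boolean $v$. This means that input cells are Boolean, written cells equal their gates, and unwritten cells vanish. During the move, it instead restricts each pair $(\mathsf X_k,\mathsf Y_k)$ and requires empty workspaces. This proves (b).

Validity can change only across the idle instruction. The last forward state from $v$ has a valid successor exactly when $\mathsf{Pred}(\mathsf{Succ}(v))=v$. The last backward state from $v$ has a valid predecessor exactly when $\mathsf{Succ}(\mathsf{Pred}(v))=v$. Taking $o$ to be the last backward state from $0$ proves (c). □

## 5.2 A map with constant displacement

Let $\Gamma$ be the union of the segments $[e_w,e_{Sw}]$, each assigned length one. Let $\Phi_\tau$ move a point by signed length $\tau$ along $\Gamma$, with positive motion following $S$. Backward motion stops at $e_o$.

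For a nonnegative vector $a$ supported on $\mathcal V$, of total mass at most one, put

$$m(a)=\max_w\{a(w)+a(Sw)\}.$$

Suppose $m(a)\ge0.8$. Then the vector $(a-1/3)_+$ is supported on a maximizing edge and has mass at least $2/15$. Let $\pi(a)\in\Gamma$ be its normalization.

Define two continuous functions of $m=m(a)$, interpolating linearly in the gaps:

$$\lambda=\begin{cases}0,&m\le0.8,\\1,&m\ge0.85,\end{cases}\qquad \tau=\begin{cases}-2,&m\le0.85,\\2,&m\ge0.9.\end{cases}$$

Set

$$f(a)=(1-\lambda)e_o+\lambda\,\Phi_\tau(\pi(a)),\tag{2}$$

omitting the last term when $\lambda=0$. This probability vector has at most three nonzero coordinates. It is computed from the numbers $a(w)$ and equality tests among $o$ and the states $S^kw$ with $a(w)>0$ and $|k|\le2$. Its support lies among these states.

**Lemma 5.2** (Displacement). *The map $f$ is $L_0$-Lipschitz for an absolute constant $L_0\ge1$, and $\|f(a)-a\|>1/20$ for every $a$. If no state in the support of $a$ is within two steps of an end, then $f(a)$ is supported on $\mathcal V$.*

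*Proof.* The function $m$ is $2$-Lipschitz. The map $\pi$ is Lipschitz on $\{m\ge0.8\}$, because its support has size at most two and its normalizer is at least $2/15$.

Let $p,p'\in\Gamma$ be supported on $\mathcal V$. If their supports are disjoint, then $\|p-p'\|\ge1/2$. Otherwise they are joined by an arc of length at most $2\|p-p'\|$ that avoids the interior of the edge entering $o$. In both cases

$$\|\Phi_\tau p-\Phi_{\tau'}p'\|\le2\|p-p'\|+|\tau-\tau'|.$$

Since $\lambda$ vanishes for $m\le0.8$, the Lipschitz claim follows.

Suppose $\|f(a)-a\|\le1/20$. Then $f(a)\in\Gamma$ implies $m(a)\ge0.9$. This excludes $m(a)\le0.8$, where $f(a)=e_o$. So a maximizing edge $E=\{w,Sw\}$ has $a$-mass above $0.8$ and $f(a)$-mass above $0.7$.

If $m(a)\ge0.85$, then $f(a)\in\Gamma$, so $\tau=2$. Thus $f(a)$ is supported on $S^2E$, which is disjoint from $E$, a contradiction.

Otherwise $\tau=-2$ and $f(a)$ is supported on $\{o\}\cup S^{-2}E$, so $o\in E$. As $S^{-1}o$ is invalid, $\pi(a)\in[e_o,e_{So}]$. Then $f(a)=e_o$ and $m(a)\ge0.9$, again a contradiction.

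Finally, the motion in (2) can leave $\mathcal V$ only by passing an end. □

## 5.3 Fragments and list decoding

Put $D=\lfloor\sqrt q\rfloor$ and $\vartheta=(D+1)/q$. Let $\Pi$ be the set of affine planes in $\mathbb F_q^3$.

Add unused cells, required to be zero, until the cells divide into groups of size $\binom{D+3}{3}$. Read each group as the coefficients of a polynomial of total degree at most $D$ on $\mathbb F_q^3$, called a *slice*.

A *fragment* on a plane $b$ consists of a clock and, for each slice index, a polynomial of degree at most $D$ on $b$. Let $X_b$ be the set of these fragments. Each has $O(n/D+D^2)$ coefficients, and each state $w$ has a restriction $w|_b\in X_b$.

Two fragments are *compatible* if they have the same clock and agree on the intersection of their planes. Otherwise they *conflict*.

**Lemma 5.3** (Separation). *If two tuples of polynomials of degree at most $D$ differ on a line, then all but a $\vartheta$ fraction of planes contain a point of that line where they differ. In particular, if two fragments conflict, at most a $\vartheta$ fraction of planes carry a fragment compatible with both.*

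*Proof.* The tuples agree at no more than $D$ points of the line. Each point lies in a $1/q$ fraction of planes, and less than a $1/q$ fraction miss the line. Conflicting fragments either have different clocks or differ on a common line. □

**Lemma 5.4** (List decoding). *Fix $\Lambda\ge1$ and $\epsilon\in(0,1)$, and let $q$ be large in terms of them. Let $\psi$ be a measure on fragments that gives each plane mass at most $\Lambda/|\Pi|$. Then there are a list $\mathcal L$ of at most $2\Lambda/\epsilon$ states and a set of at most $\epsilon|\Pi|$ exceptional planes such that every fragment $\varphi$ on any other plane satisfies*

$$\psi\{\sigma:\ \sigma\text{ is compatible with }\varphi\text{ and is not a restriction of a state in }\mathcal L\}\le\epsilon.\tag{3}$$

*For rational $\psi$, the list is computable in time polynomial in its encoding and the number of fragments.*

*Proof.* Start with the empty list. At each step, delete from $\psi$ the restrictions of listed states. Suppose more than $\epsilon|\Pi|$ planes $b$ carry a fragment $\varphi_b$ violating (3). Let $N_b$ be the set of remaining fragments compatible with $\varphi_b$.

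By Lemma 5.3, a conflicting pair lies in $N_b$ for at most $\vartheta|\Pi|$ planes $b$. So for one of these planes, the conflicting pairs in $N_b$ have $\psi^{\otimes2}$-mass at most $\vartheta\Lambda^2/\epsilon$.

Keep the members of this $N_b$ that conflict with at most $\epsilon/4$ of its mass. For large $q$, Markov's inequality shows that the kept family has mass at least $\epsilon/2$. Any two kept members are both compatible with mass at least $\epsilon/2>\vartheta\Lambda$, so they are compatible with each other.

The planes of the family have density at least $\epsilon/(2\Lambda)$. For large $q$, they therefore have more than $2D$ directions, and two directions each contain more than $2D$ of them. Choose coordinates in which these two directions are $x_1=\text{const}$ and $x_2=\text{const}$.

Interpolate in $x_1$ through $D+1$ members of the first direction. This gives a tuple $w$ of total degree at most $2D$ and of degree at most $D$ in $x_1$. It agrees with every member of the second direction, by uniqueness of interpolation in $x_1$. Every other member agrees with $w$ on more than $2D$ parallel lines, and hence on its whole plane.

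If a component of $w$ had degree above $D$, its top homogeneous part would be divisible by the linear form of every direction in the family. There are too many directions for this. Thus $w$, with the common clock, is a state. Adding it to the list removes mass at least $\epsilon/2$. Every step can be carried out by enumeration and interpolation. □

# 6 The reporting test

## 6.1 Trees, reports, and plays

Fix an integer $T\ge1$. Define the absolute constants $\beta=0.99$ and $g=1/\lceil300L_0\rceil$, and set

$$Q=\frac4g\,2^{1/g}\,T,\quad \xi=\frac gQ,\quad \kappa=\frac{\beta^T\xi^2}{4},\quad U=12T+6,\quad \zeta=\frac{\kappa\beta^T}{4U+3},\quad J=\lceil1/\zeta\rceil.\tag{4}$$

An integer $K$ will be chosen in terms of $T$. The prime $q$ is then large in terms of $T$. Terms written $o(1)$ tend to zero with $q$, uniformly in everything except $T$.

**Trees.** A *point* over a set $X$ is a probability vector with at most three nonzero coordinates, all in a fixed finite set $\Theta\subset\mathbb Q$. Choose $\Theta$, depending only on $T$, so that $f(a)$ is a point whenever all coordinates of $a$ are multiples of $\xi$.

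A *node* of depth $t\le T$ is a sequence $\nu=(\rho_1,u_1,\dots,\rho_t,u_t)$ of seeds $\rho_k\in[Q]$ and points $u_k$. A *tree* is a prefix-closed set of nodes containing the root, with at most $3Q^t$ nodes of depth $t$. Each of its nodes $\nu$ of depth below $T$ carries a point $p_\nu$, subject to

$$\|u-p_\nu\|\le0.01\quad\text{for every child }(\nu,\rho,u)\text{ in the tree}.\tag{5}$$

The column player submits a plane $c$ and a tree over $X_c$.

Points over $X_b$ and $X_c$ *match* if some weight-preserving bijection of their supports pairs compatible fragments. Two nodes match if their seeds are equal and their corresponding points match.

**Certificates.** A certificate lists proposed slices with their indices. For a given clock there are two kinds.

- A *reading* lists the slices containing the at most eight cells read by $S^{\pm1}$ and $S^{\pm2}$.
- A *refutation* lists at most three slices whose coefficients violate a validity constraint.

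A certificate is *true* of $w$ if the proposed slices are those of $w$. It *agrees* with a fragment if their restrictions do. Every state has a true reading. A state has a true refutation exactly when it is invalid. A true reading determines the changes made by $S^k$ for $|k|\le2$, so together with $w|_b$ it determines $(S^kw)|_b$.

**Reports.** Fix a plane $b$. A *key* at a node $\nu$ over $X_b$ of depth $t<T$ is a triple consisting of $\nu$, a fragment $\varphi\in X_b$, and a kind of certificate. A node of depth $T$ is itself a key.

A *report* lists at most $K$ distinct keys. Each listed key $k$ has a number $\hat s_k\in\{0,1/K,\dots,1\}$. Below depth $T$ it also has a certificate of the stated kind for the clock of $\varphi$. Unlisted keys have $\hat s_k=0$.

Against a tree, define $\chi_k$ as follows. At depth $T$, it indicates whether some node matches $k$. At smaller depths, it is the largest $p_{\nu'}(\sigma)$ such that $\nu'$ matches $\nu$ and $\sigma$ is compatible with $\varphi$ and agrees with the certificate. An empty maximum is zero.

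Put $m_t=\beta^t$ for $t<T$ and $m_T=4\beta^T$. With $t$ denoting the depth of $k$, define

$$\mathrm{gain}=\min\Big\{U,\ \sum_k2Q^{-t}\hat s_k\chi_k\Big\},\qquad \mathrm{cost}=\sum_kQ^{-t}m_t\hat s_k^2.\tag{6}$$

The row player submits $b$ and a report of cost at most $U$.

**Plays.** Let $\mathrm{rd}_\rho(x)$ be the largest element of $\{0\}\cup\{\rho\xi+kg:k=1,2,\dots\}$ that is at most $\max\{x,0\}$.

A report and a seed sequence in $[Q]^T$ determine a *play*, starting at the root. At node $\nu$ with next seed $\rho$, put

$$a(\varphi)=\mathrm{rd}_\rho\big(\hat s_{(\nu,\varphi,\mathrm{reading})}-\hat s_{(\nu,\varphi,\mathrm{refutation})}-2\xi\big).\tag{7}$$

Run the computation of $f(a)$ on fragments, using $o|_b$ and the neighbors supplied by the readings. If it returns a point $u$, move to $(\nu,\rho,u)$. Otherwise abort. Also abort if the final node has $\hat s>1/2$.

Let $W$ be the fraction of seed sequences whose play does not abort and ends at a node matching a node of the column player's tree.

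## 6.2 Accuracy of reports

Let $y$ be a measure of total mass at most one on the column player's submissions. Call it *spread* if each plane has mass at most $J^J/|\Pi|$.

The *value* of a report is $\mathbb E_y[\mathrm{gain}]-\mathrm{cost}$. Its *deficit* $r$ is the best value on the same plane minus its own value.

For a key $k$, let $z_k$ be the maximum of $\mathbb E_y\chi_k$ over certificates. Let $z_k'$ be the expectation for the submitted certificate, with $z'_k=z_k$ if there is none. The function $2sz_k-m_ts^2$ is maximized on $[0,1]$ at $s_k=\min\{1,z_k/m_t\}$. The *loss* at $k$ therefore satisfies

$$\ell_k:=(2s_kz_k-m_ts_k^2)-(2\hat s_kz_k'-m_t\hat s_k^2)\ \ge\ m_t(\hat s_k-s_k)^2+2\hat s_k(z_k-z_k').\tag{8}$$

A node is *faulty* if some key at it has $\ell_k>\kappa$. At any other node, every key satisfies

$$|\hat s_k-s_k|\le\xi/2.\tag{9}$$

**Lemma 6.1** (Few faulty plays). *For suitable $K$, every spread $y$ has the following property. On any plane, for any report of deficit $r$, at most a fraction $(r+\zeta)/\kappa$ of the plays visit a faulty node. Moreover,*

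$$\mathbb E_yW\le3\beta^T+(r+\zeta)/\kappa.\tag{10}$$

*Proof.* A report contains boundedly many fragments. By Lemma 5.3, outside $y$-mass $o(1)$, no fragment of the tree is compatible with two of them. In that case each tree node matches at most one reported node, and each pair $(\nu',\sigma)$ serves at most one key of each kind. Hence $\sum_kQ^{-t}\chi_k\le6T+3$. Removing the cap in (6) thus changes the value of any report by $o(1)$.

Choose one key of loss above $\kappa$ at each faulty node visited by a play. The resulting set $F$ has at most $K_1=(T+1)Q^T$ keys.

Modify the report by giving each $k\in F$ its best certificate and the number $s_k$ rounded down to the grid. Rounding loses at most $2K_1/K$. If space is needed, delete up to $K_1$ other entries of least expected gain. This loses at most $K_1(U+1)/(K-K_1)$. Choose $K$ so that these two bounds sum to at most $\zeta/2$.

If the modified report costs more than $U$, the empty report is at least as good. In either case,

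$$r\ge\sum_{k\in F}Q^{-t}\ell_k-\zeta.$$

A visited node of depth $t$ lies on exactly a $Q^{-t}$ fraction of the plays. This proves the first claim.

If a play neither aborts nor visits a faulty node, (9) gives $s_k\le3/4$ at its last node. Thus $z_k\le3\beta^T$ there. Averaging over plays gives (10). □

## 6.3 A tree that contains every accurate play

**Lemma 6.2** (Covering tree). *From a rational spread $y$ one can compute a list of $O_T(1)$ states with the following property. Unless a listed state is within two steps of an end, there are a set $E$ of at most $|\Pi|/(8J)$ planes and a tree on each plane $c\notin E$ such that*

$$W\ge1-(r+\zeta)/\kappa\tag{11}$$

*for each of these trees and every report of deficit $r$ on a plane $b\notin E$.*

*Proof.* **Step 1: decoding.** Let $\psi(\sigma)$ be the $y$-mass of trees in which $\sigma$ occurs. Trees have bounded size, so Lemma 5.4 applies with $\Lambda=O_T(1)$. Use

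$$\epsilon=\min\{\kappa/(12T+4),\ 1/(16J)\},$$

and let $\mathcal L$ be the resulting list. Assume that no listed state is within two steps of an end. Put

$$\mathcal L^+=\{o\}\cup\{S^kw:w\in\mathcal L,\ |k|\le2\}.$$

Let $E$ consist of the exceptional planes and the planes on which restriction is not injective on $\mathcal L^+$. By Lemma 5.3, $|E|\le|\Pi|/(8J)$.

Decode a column fragment as a state of $\mathcal L$ that restricts to it, if there is one, and otherwise as a private dummy symbol. On a plane $b\notin E$, decode row fragments in the same way using $\mathcal L^+$ and different dummies. Both decodings are injective on each plane, so decoded trees satisfy (5).

For a node $\nu$ over $\mathcal L^+$, let $\mu(\nu)$ be the mass of decoded trees containing it. Let $\mu(\nu,w)$ be the integral of $p_\nu(w)$ over those trees.

Fix $b\notin E$ and $\varphi\in X_b$. A column fragment with the same decoding is compatible with $\varphi$. A compatible fragment with a different decoding can arise in two ways.

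- It decodes to a dummy. By (3), trees containing such a fragment have mass at most $\epsilon$.
- It decodes to some $w\in\mathcal L$ with $w|_b\ne\varphi$. By Lemma 5.3, trees containing such a fragment have mass $o(1)$.

Likewise, a fixed certificate that is false of $w$ agrees with $w|_c$ only on mass $o(1)$. A key contains at most $3T+1$ fragments. Consequently, for every key at $\nu|_b$ and every certificate, $\mathbb E_y\chi_k$ is within $\kappa/2$ of

$$\begin{cases}\mu(\nu),&\text{if }\nu\text{ has depth }T,\\ \mu(\nu,w),&\text{if }\varphi=w|_b,\ w\in\mathcal L,\text{ and the certificate is true of }w,\\ 0,&\text{otherwise}.\end{cases}\tag{12}$$

**Step 2: construction.** We build a tree over $\mathcal L^+$ in which every node of depth $t$ satisfies

$$\mu(\nu)\le\beta^t.\tag{13}$$

The root satisfies this. Given such a node with $t<T$, put $s_\nu(w)=\mu(\nu,w)/\beta^t$ for valid $w\in\mathcal L$, and zero otherwise. This vector has mass at most one.

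Let $\mathcal A(\nu,\rho)$ be the set of vectors $a$ such that

$$a(w)\in\mathrm{rd}_\rho\big([s_\nu(w)-4\xi,\ s_\nu(w)]\big)\quad\text{for all }w.$$

Each satisfies $s_\nu-3g\le a\le s_\nu$. Give $\nu$ the children $(\nu,\rho,f(a))$ for all $\rho$ and all $a\in\mathcal A(\nu,\rho)$. Set $p_\nu=f(a^0)$ for one such vector $a^0$. Since $3gL_0\le0.01$, condition (5) holds.

Fewer than $1/g$ states have $s_\nu(w)>g$, and all others round to zero. Each of the former has at most two rounded values, and has two for at most four seeds. Hence $\nu$ has at most

$$Q+(4/g)2^{1/g}=Q(1+1/T)$$

children. The tree therefore has at most $3Q^t$ nodes of depth $t$.

Suppose a child with $u=f(a)$ has mass above $\beta^{t+1}$. Every decoded tree containing it has $\|p_\nu-u\|\le0.01$. The other trees containing $\nu$ have mass below $0.01\beta^t$. Therefore

$$|\mu(\nu,w)/\beta^t-u(w)|\le0.02\quad\text{for all }w.$$

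By Lemma 5.2, $u$ is supported on valid states, so $\|s_\nu-u\|\le0.02$. Then $\|a-f(a)\|\le0.03$, contradicting the same lemma. This proves (13).

For $c\notin E$, restrict this tree to $c$.

**Step 3: following a play.** Consider a play on $b\notin E$ that visits no faulty node. Suppose it has reached $\nu|_b$, where $\nu$ lies in the constructed tree and has depth $t<T$.

For $w\in\mathcal L$, equations (9) and (12) put the number reported with the reading within $\xi$ of $\mu(\nu,w)/\beta^t$. The number reported with the refutation is within $\xi$ of the same quantity if $w$ is invalid, and within $\xi$ of zero if $w$ is valid.

The argument of $\mathrm{rd}_\rho$ in (7) thus lies in $[s_\nu(w)-4\xi,s_\nu(w)]$. For every fragment that is not the restriction of a listed state, the argument is nonpositive. So the vector (7) is the restriction of some $a\in\mathcal A(\nu,\rho)$.

If $a(w)>0$, its reading key has $\hat s_k>g$ and $z_k\ge g\beta^T-\kappa/2$. A false reading would give $z_k'\le\kappa/2$. By (8), its loss would be at least $2g(g\beta^T-\kappa)>\kappa$. Hence all readings used are true.

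Restriction is injective on $\mathcal L^+$, so every equality test has the correct outcome. The play moves to the restriction of $(\nu,\rho,f(a))$, which again lies in the tree.

At depth $T$, equations (9), (12), and (13) give $\hat s\le1/4+\xi\le1/2$. The play does not abort, and its last node is matched on every $c\notin E$. Lemma 6.1 now gives (11). □

## 6.4 Removing the spread condition

Run $J$ copies of the test on the same two planes. A *column move* consists of $c$ and $J$ trees. A *row move on $b$* consists of $J$ reports and sets $A_j\subseteq\Pi$ with $|A_j|\le|\Pi|/J^j$. Define

$$\mathrm{Gain}=\frac1J\sum_{j=1}^J\big(2U\,\mathbf 1[c\in A_j]+\mathbf 1[c\notin A_j]\,\mathrm{gain}_j\big),$$

$$\mathrm{Cost}=\frac1J\sum_{j=1}^J\mathrm{cost}_j,\qquad \mathrm{Win}=\frac1J\sum_{j=1}^J\mathbf 1[c\notin A_j]\,W_j.$$

These quantities lie in $[0,2U]$, $[0,U]$, and $[0,1]$. The deficit of a row move is measured with $\mathbb E_y[\mathrm{Gain}]-\mathrm{Cost}$, again among moves on the same plane. Every move has

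$$O_T\big((n/\sqrt q+q^3)\log(nq)\big)\tag{14}$$

bits.

**Proposition 6.3** (Test for arbitrary measures). *Let $y$ be any rational measure of total mass at most one on column moves.*

*(a) Every row move of deficit $r$ satisfies $\mathbb E_y[\mathrm{Win}]\le4\beta^T+r/\kappa$.*

*(b) One can compute from $y$ a list of $O_T(1)$ states. Unless a listed state is within two steps of an end, there are a set $E$ of at most $|\Pi|/8$ planes and a distribution $y^\sharp$ on column moves such that every row move of deficit $r$ on a plane outside $E$ satisfies*

$$\mathbb E_{y^\sharp}[\mathrm{Win}]\ge1-\beta^T-r/\kappa.$$

*Proof.* For $0\le j\le J$, let $H_j$ be the set of planes of mass above $J^j/|\Pi|$. For $j\ge1$, let $y_j$ be the restriction of $y$ to planes outside $H_{j-1}$. This measure is spread. Put

$$d_j=y(H_{j-1}\setminus H_j)+y_j(A_j).$$

The first terms sum to at most one, and each second term is at most $1/J$. So the average of the $d_j$ is at most $2\zeta$.

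Let $r_j$ be the deficit of the $j$th report against $y_j$. The row player may replace $A_j$ by $H_j$ and submit a best report against $y_j$. This improves copy $j$ by at least

$$U\,y(H_j\setminus A_j)+r_j-2Ud_j.$$

Hence

$$\frac1J\sum_j\big(U\,y(H_j\setminus A_j)+r_j\big)\le r+4U\zeta.\tag{15}$$

By (10), the expected win in copy $j$ is at most

$$y(H_j\setminus A_j)+d_j+3\beta^T+(r_j+\zeta)/\kappa.$$

Average over $j$ and apply (15). Since $2\zeta+(4U+1)\zeta/\kappa\le\beta^T$ by (4), part (a) follows.

For (b), apply Lemma 6.2 to every $y_j$, and take the unions of the lists and of the exceptional sets. Let $y^\sharp$ choose $c$ uniformly outside $E$ and submit the $J$ covering trees. The event $c\in A_j$ has probability at most $2\zeta$. Equations (11) and (15) give the claim. □

# 7 The bimatrix reduction

One difficulty remains: the row player may prefer an exceptional plane. We let the column player name such planes. Naming one correctly starts a new test, and the row player's incentives keep the mass entering successive tests geometrically small.

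**Theorem 7.1** (Reduction with an almost maximal gap). *There is an absolute constant $c_0>0$ such that, for every fixed $\delta\in(0,1)$, the following holds with some $\alpha=\alpha(\delta)>0$. An End-of-Line instance of length $n$ can be transformed deterministically, in time $2^{O(n^{1-\alpha})}$, into a bimatrix game with payoffs in $[0,1]$. From any rational profile with*

$$r_R(x,y)\le\frac{c_0\,\delta^2}{\log^5(2/\delta)},\qquad r_C(x,y)\le1-\delta,\tag{16}$$

*a solution can be computed in time $2^{O(n^{1-\alpha})}$ times a polynomial in the encoding length of $y$.*

*Proof.* **Parameters.** Let $T$ be the least positive integer with $(4T+2)\beta^T<\delta/2$. Then $T=O(\log(2/\delta))$, and minimality gives $\beta^T=\Omega(\delta/T)$. By (4),

$$\kappa=\Omega(\delta/T^3),\qquad U=O(T),\tag{17}$$

with absolute implied constants.

Put $\alpha=10^{-T-1}$. For $l=1,\dots,T$, choose a prime $q_l=\Theta(n^{\alpha10^l})$. Stage $l$ uses the test of Section 6.4 over $\mathbb F_{q_l}$, with plane set $\Pi_l$. We may assume that $n$ is large, since bounded instances can be solved directly.

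**Actions.** The row player chooses, for every stage $l$, a plane $b_l$ and a row move on it.

A *history* for stage $l$ is a sequence $h=(b_1,\dots,b_{l-1})$. For every stage and history, the column player chooses a column move and a set $B_h\subseteq\Pi_l$ with $|B_h|\le|\Pi_l|/8$.

Stage $l$ has $O(n^{\alpha10^l/3})$ histories. By (14), it contributes

$$O\big((n^{1-\alpha10^l/6}+n^{1/3})\log n\big)=O(n^{1-\alpha})$$

bits to either player's action.

**Payoffs.** Let $h_l$ be the history selected by the row player. Evaluate stage $l$ with the column move at $h_l$. Put $\theta_1=1$ and $\theta_{l+1}=\theta_l\mathbf 1[b_l\in B_{h_l}]$. Define

$$\widetilde R=\sum_{l=1}^T\big[\theta_l(\mathrm{Gain}_l-2U)-\mathrm{Cost}_l-16U\theta_{l+1}\big],\qquad R=1+\frac{\widetilde R}{19UT},\tag{18}$$

$$C=\sum_{l=1}^T(\theta_l-\theta_{l+1})\,\mathrm{Win}_l+\theta_{T+1}.\tag{19}$$

Both payoffs lie in $[0,1]$, and the matrices can be written in the stated time.

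**Decoder.** Given $y$ and a history $h$ for stage $l$, let $y_h$ be the unnormalized law of the column move at $h$ on the event $\theta_l=1$. Compute the lists of Proposition 6.3(b) for all $y_h$. Inspect every state within two steps of a listed state, and return a solution if an end is found. Lemma 5.4 gives the required running time.

Suppose no end is found. We show that (16) fails. Fix a pure row $i$, and let $r$ be its regret against $y$ in $\widetilde R$. Let $r_l$ be the deficit of its move at stage $l$ against $y_{h_l}$. With the planes fixed, the moves can be optimized separately, so

$$\sum_l r_l\le r.\tag{20}$$

**The current column payoff is small.** Put $M_l=\mathbb E_y\theta_l$. All terms in (18) are nonpositive, so stages $l,\dots,T$ contribute at most $-16UM_{l+1}$ in expectation.

The row player could keep her earlier choices and, from stage $l$ on, use independent uniform planes and empty reports. The expected mass would then shrink by a factor of at least eight at each stage. Those stages would contribute at least

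$$-(2U+16U/8)\,M_l\sum_{k\ge0}8^{-k}\ \ge\ -8UM_l.$$

Thus $16UM_{l+1}\le8UM_l+r$. Iteration gives $M_{T+1}\le2^{-T}+r$. Proposition 6.3(a) and (20) now imply

$$e_i^{\mathsf T}Cy\le4T\beta^T+r/\kappa+2^{-T}+r.\tag{21}$$

**One deviation has payoff near one.** At every history $h$, let $B_h$ be the exceptional set for $y_h$, and draw the column move from $y_h^\sharp$. Call the resulting mixed strategy $z$. It does not depend on $i$.

If all planes of row $i$ are exceptional, $z$ receives one. Otherwise its payoff is the win at the first nonexceptional stage. By Proposition 6.3(b),

$$e_i^{\mathsf T}Cz\ge1-\beta^T-r/\kappa.\tag{22}$$

Subtract (21) from (22) and average over $i\sim x$. The average of $r$ is $19UT\,r_R(x,y)$, so

$$r_C(x,y)\ge1-(4T+2)\beta^T-\frac{57UT}{\kappa}\,r_R(x,y).$$

This exceeds $1-\delta$ whenever $r_R(x,y)\le\delta\kappa/(114UT)$. By (17), the last quantity is at least $c_0\delta^2/\log^5(2/\delta)$ for an absolute $c_0\in(0,1]$. □

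# 8 Conditional implications

## 8.1 The trade-off

**Assumption 8.1** (Source hardness). *For every fixed $\alpha>0$, End-of-Line has no deterministic algorithm with running time $2^{O(n^{1-\alpha})}$.*

ETH for PPAD asserts the stronger bound $2^{\widetilde\Omega(n)}$ [8, 9], so it implies this assumption.

**Corollary 8.2** (Square-root law up to logarithms). *Under Assumption 8.1, for every fixed $\delta\in(0,1)$, no deterministic polynomial-time algorithm finds a profile satisfying (16) in every game. Consequently, $\delta^*(0)=0$ and (1) holds.*

*Proof.* Composing such an algorithm with Theorem 7.1 would contradict the assumption. Every $(0,1-\delta)$-profile satisfies (16), so $\delta^*(0)=0$.

For the right inequality of (1), put $C_0=c_0^{-1/2}$ and $\delta=C_0\sqrt\gamma\log^{5/2}(2/\gamma)$. We may assume $\delta<1$. Since $\delta\ge\gamma$, we have $\gamma\le c_0\delta^2/\log^5(2/\delta)$. Hence $(\gamma,1-\delta)$-profiles satisfy (16).

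The left inequality follows from Theorem 4.1 by letting rational $s$ increase to $\sqrt\gamma$. □

The same composition excludes running time $N^{O((\log N)^\alpha)}$ on inputs of length $N$, with $\alpha=\alpha(\delta)$, because $(1-\alpha)(1+\alpha)<1$.

## 8.2 Optimality of projection

Let $\mathcal Z$ consist of the games, not necessarily normalized, for which $aR+(1-a)C$ is a constant matrix for some $a\in[0,1]$. These are the positive-affine images of zero-sum games, together with the limiting cases in which one player is indifferent. Let $\eta^*(G)$ be the entrywise distance from $G$ to $\mathcal Z$.

**Corollary 8.3** (Sharp projection coefficient). *A $2\eta^*(G)$-ANE can be computed in polynomial time. Under Assumption 8.1, for no fixed $c<2$ does a deterministic polynomial-time algorithm compute a $c\,\eta^*(G)$-ANE of every normalized game.*

*Proof.* We have

$$\eta^*(G)=\min_{a\in[0,1],\,k\in\mathbb R}\|aR+(1-a)C-k\mathbf 1\mathbf 1^{\mathsf T}\|.$$

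Indeed, perturbing both matrices by at most $\eta$ changes their convex combination by at most $\eta$. Conversely, subtracting the displayed residual from both matrices gives a game in $\mathcal Z$.

This minimization is a linear program, and an exact equilibrium of the projected game is computable by linear programming. Returning to $G$ changes every expected payoff by at most $\eta^*$, so both regrets are at most $2\eta^*$.

For the lower bound, assume $c>0$ and put $\delta=1-c/2$. Choose a rational $\gamma\in(0,\,c_0\delta^2/\log^5(2/\delta)]$. Given $(R,C)$ from Theorem 7.1, form $G'=(R,\gamma C)$. Its column payoffs are within $\gamma/2$ of a constant, so $\eta^*(G')\le\gamma/2$.

A $c\,\eta^*(G')$-ANE of $G'$ has both regrets at most $(1-\delta)\gamma$. It is therefore a $(\gamma,1-\delta)$-profile of $(R,C)$, and Corollary 8.2 applies. □

*Remark* 8.4 (Other target classes). The lower bound uses only that games with a constant column payoff lie in the closure of the target class. It therefore also holds for distance to weighted potential games. It does not cover the fixed-scale common-kernel class, so the question in [1] for that class is not settled here.

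# 9 Limitations and open problems

The bounds in (1) differ by a polylogarithmic factor, and the constant $c_0$ is extremely small. The theorem gives no useful numerical lower bound when both players have the same regret allowance. It implies conditionally that bimatrix games have no polynomial-time approximation scheme, but with a weaker running-time bound than [9].

**Open Problem 9.1** (Logarithmic factors). Is $\delta^*(\gamma)=\Theta(\sqrt\gamma)$ under Assumption 8.1?

**Open Problem 9.2** (Running time). Under the same assumption, does finding a $(0,1-\delta)$-profile require time $N^{(\log N)^{1-o(1)}}$ for every fixed $\delta\in(0,1)$?

# 10 Conclusion

Under ETH for PPAD, requiring one player to best respond rules out every nontrivial constant regret guarantee for the other in polynomial time. Allowing the first player regret $\gamma$ improves the second player's guarantee by $\sqrt\gamma$, up to constant and logarithmic factors, and one saddle computation attains this order. The same reduction shows that projecting onto rescaled zero-sum games achieves the best possible linear dependence on the projection distance.

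# References

[1] D. Gondauri. A one-saddle 1/5 approximation algorithm for common-kernel bimatrix games. arXiv:2609.33471, 2026.

[2] R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. EC, 2003.

[3] H. Bosse, J. Byrka, and E. Markakis. New algorithms for approximate Nash equilibria in bimatrix games. *Theoretical Computer Science*, 2010.

[4] H. Tsaknakis and P. Spirakis. An optimization approach for approximate Nash equilibria. *Internet Mathematics*, 2008.

[5] A. Deligkas, M. Fasoulakis, and E. Markakis. A polynomial-time algorithm for 1/3-approximate Nash equilibria in bimatrix games. *ACM Transactions on Algorithms*, 2023.

[6] D. Li and H. Li. A simple algorithm breaking the 1/3 barrier for approximate Nash equilibria in bimatrix games. arXiv:2610.05317, 2026.

[7] A. Soleymani, P. Jaillet, and G. Farina. Breaking the 1/3 barrier for approximate Nash equilibria in symmetric bimatrix games. arXiv:2610.25524, 2026.

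[8] Y. Babichenko, C. Papadimitriou, and A. Rubinstein. Can almost everybody be almost happy? ITCS, 2016.

[9] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.

[10] N. Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136, 2026.

[11] OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.

[12] X. Deng, N. Li, Z. Wang, and J. Zhang. Hardness amplification for approximate Nash equilibrium with constantly many players. arXiv:2610.25608, 2026.

[13] C. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 1973.

[14] P.-K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the AMS*, 1985.

[15] M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

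[16] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC, 1997.

[17] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.

[18] G. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 1950.

[19] M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 1999.

[20] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS, 2017.
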